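# When Does SGD Learn Platonic Representations? Layer Imbalance, Torque, and a Sharp Criterion for Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Platonic representation hypothesis* asserts that different networks trained on different views of the same data learn the same representation. Ziyin and Chuang (2025) prove an exact version for deep linear networks at the minimizers of a surrogate objective for SGD, and leave open whether SGD itself converges to such solutions. In this work, we answer this question for small step sizes and targets of full row rank: SGD aligns all networks **if and only if the label noise is isotropic**. With isotropic noise, every hidden layer converges to one universal kernel, for all depths, widths, and views. With any other noise covariance, a torque acts on the hidden layers and drives them away from that kernel. The failure can be nearly total. We construct two-layer networks with $k$ outputs, differing only by an invertible linear transformation of the input, whose kernel alignment falls below $k^{-1/2}+\delta$ from almost every initialization. Our main tool is the evolution of layer imbalance, which Yoo et al. (2025) used to explain sharpness in networks of width one.

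## 1 Introduction

Networks with different architectures and input modalities often develop similar hidden representations. Huh et al. (2024) conjecture that these approach a common, *Platonic* representation. The loss alone cannot explain this: even in a linear network, any invertible transformation of a hidden layer can be undone by the next layer. The optimizer must make the choice.

Ziyin et al. (2025) and Ziyin and Chuang (2025) attribute this choice to SGD noise. They replace SGD by the minimization of an *entropic loss*, the training loss plus a small multiple of the expected squared gradient norm. For deep linear networks with an arbitrary label-noise covariance, they prove that all minimizers have the same hidden representations up to rotation and scale. Their proof does not analyze the iterates, and Ziyin and Chuang (2025, Section 4) suggest that one might instead prove convergence of SGD to Platonic solutions directly.

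We determine when this convergence holds, starting from an idea of Yoo et al. (2025). In a linear network of width one, they locate a minimizer using two numbers: the *dataset difficulty* and the *layer imbalance*. Gradient flow conserves the imbalance, while SGD changes it by an explicit second-order term, so the imbalance reveals which minimizer SGD selects. With several outputs both numbers become matrices. The imbalance can then keep moving by rotating its eigenvectors, and SGD need not approach a point where its drift vanishes. Our contributions are as follows.

- In Section 2, we formulate the question through the slow flow that SGD follows along the global minimizers.
- In Section 3, we derive an identity for this flow. Its symmetric part is the drift of the imbalance. Its skew part is a *torque* that the entropic loss omits.
- In Section 4, we prove that SGD is Platonic exactly when the label noise is isotropic (Corollary 4.4). We also show that anisotropic noise can make two learned representations nearly orthogonal (Theorem 4.5).

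### 1.1 Related Works

We discuss the closest results here and others in Appendix A.

**Noise Equilibria.** Ziyin et al. (2024) compute the drift of conserved quantities under SGD, including the matrix imbalance, and call its zeros *noise equilibria*. They show that each one-parameter symmetry, taken separately, has an attracting equilibrium. The Platonic theorem above and the sharpness formulas of Xu et al. (2026) describe such points. These static theorems are correct. We show that SGD reaches the predicted representations under isotropic noise, and that otherwise the equilibria are generically not stationary.

**SGD Near a Manifold of Minimizers.** Building on Katzenberger (1991) and Blanc et al. (2020), Li et al. (2022) derive the small-step limit of SGD, which we use. For isotropic label noise it is the gradient flow of the Hessian trace. Global convergence of that flow must be established model by model; see Li et al. (2022), Gatmiry et al. (2024), and arXiv:2612.13581 for other models. Noise that does not commute with the Hessian is known to cause circulation (Chaudhari and Soatto, 2018; Damian et al., 2021; Li et al., 2022; Li, 2026). Our results determine its global effect on representation alignment.

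## 2 The Platonic Question for SGD

### 2.1 Problem Setup

**Notation.** Norms and inner products are Euclidean or Frobenius. We write $[X,Y]=XY-YX$, $\operatorname{Skew}X=(X-X^\top)/2$, and $\widehat X=X/\|X\|$.

**Task.** Labels are $y=Mx+\epsilon$, where $M\in\mathbb R^{k\times d}$ has rank $k$. The vectors $x$ and $\epsilon$ are independent, bounded, and centered, with $\mathbb E xx^\top=I$ and $\mathbb E\epsilon\epsilon^\top=N\succ0$. The noise is *isotropic* if $N$ is a multiple of $I$.

**Model.** Following Ziyin and Chuang (2025), a network of depth $D\ge2$ computes $f(\theta)x$, where
$$f(\theta)=B_DW_D\cdots W_1A_0,\qquad\theta=(W_1,\dots,W_D).$$
All hidden widths are at least $k$. The frozen invertible matrices $(A_0,B_D)$ form the network's *view*. Since the network sees $A_0x$, its input covariance is arbitrary. Define
$$A_i=W_i\cdots W_1A_0,\quad B_i=B_DW_D\cdots W_{i+1},\quad G_i=A_i^\top A_i,\quad R_i=B_iB_i^\top,$$
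and let $a_i=\operatorname{tr}G_i$ and $b_i=\operatorname{tr}(NR_i)$.

**Alignment.** Hidden layer $i$, for $1\le i<D$, has representation $A_ix$ and *kernel* $G_i$. The centered kernel alignment (Kornblith et al., 2019) of two layers is $\operatorname{CKA}(G,G')=\langle\widehat G,\widehat{G'}\rangle$. At minimizers of the entropic loss, in its small-step limit, every kernel is proportional to the *Platonic kernel*
$$G_\star=(M^\top NM)^{1/2}.$$

**Optimizer.** SGD is $\theta_{n+1}=\theta_n-\eta g_n$, where $g_n$ is the gradient of $\frac12\|f(\theta)x-y\|^2$ at $\theta_n$ on an independent sample. The excess loss is $L=\frac12\|f-M\|^2$, with minimizers $\mathcal M=\{f=M\}$. Let $\mathcal U$ be the set of initializations from which gradient flow converges to a point of $\mathcal M$, and let $\Phi:\mathcal U\to\mathcal M$ be the limit map. For $D=2$ and $B_2=I$, almost every initialization lies in $\mathcal U$ (Bah et al., 2022).

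### 2.2 Slow Dynamics on the Minimizers

Let $J$ be the derivative of $f$ and let $K=JJ^*$. For $\Lambda\in\mathbb R^{k\times d}$,
$$J^*\Lambda=(B_i^\top\Lambda A_{i-1}^\top)_{i=1}^D,\qquad K\Lambda=\sum_{i=1}^DR_i\Lambda G_{i-1}.$$
On $\mathcal M$ we have $B_iA_i=M$, so $R_1\succ0$ and $K\succ0$. Thus $\mathcal M$ is a smooth manifold with tangent space $\ker J$.

The covariance operator of $\epsilon x^\top$ is $\mathcal N:\Lambda\mapsto N\Lambda$. Let $\Gamma$ solve $K\Gamma+\Gamma K=\mathcal N$. Inside expectations, $\Lambda$ denotes a centered Gaussian matrix with covariance $\Gamma$. For every bilinear map $\beta$,
$$\mathbb E[\beta(K\Lambda,\Lambda)+\beta(\Lambda,K\Lambda)]=\mathbb E\,\beta(\epsilon x^\top,\epsilon x^\top).\tag{1}$$

**Definition 2.1 (Slow Flow).** The *slow flow* is the differential equation on $\mathcal M$ given by $\dot p\in\ker J$ and
$$\langle v,\dot p\rangle=-\mathbb E\langle\partial^2f[v,J^*\Lambda],K\Lambda\rangle\quad\text{for all }v\in\ker J.\tag{2}$$

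The next proposition specializes the limit theorem of Li et al. (2022). We add a tail bound in order to reach long time horizons.

**Proposition 2.2 (SGD follows the slow flow).** *Let $\mathcal K\subset\mathcal U$ be compact, and suppose the slow flow from $\Phi(\mathcal K)$ exists on $[0,T]$. For every $\delta>0$ there is $c>0$ such that, for all small $\eta$ and all $\theta_0\in\mathcal K$, the solution with $p(0)=\Phi(\theta_0)$ satisfies*
$$\Pr\Big[\max_{\delta\le n\eta^2\le T}\|\theta_n-p(n\eta^2)\|>\delta\Big]\le e^{-c/\sqrt\eta}.$$

**Definition 2.3 (Platonic SGD).** SGD is *Platonic* for a task if the following holds for any two networks, with any depths, widths, and views. All slow-flow trajectories exist for $t\ge0$, and the alignment between any hidden layer of one network and any hidden layer of the other tends to $1$.

## 3 Layer Imbalance and Torque

**Definition 3.1 (Layer Imbalance).** The *imbalance* at hidden layer $i$ is $C_i=W_iW_i^\top-W_{i+1}^\top W_{i+1}$.

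**Theorem 3.2 (Imbalance and torque).** *Along the slow flow,*
$$\dot W_iW_i^\top-W_{i+1}^\top\dot W_{i+1}=B_i^\top X_iB_i-A_iY_iA_i^\top,\tag{3}$$
*where $X_i=\mathbb E[(K\Lambda)G_{i-1}\Lambda^\top]$ and $Y_i=\mathbb E[\Lambda^\top R_{i+1}(K\Lambda)]$. Adding (3) to its transpose gives*
$$\dot C_i=a_{i-1}B_i^\top NB_i-b_{i+1}A_iA_i^\top.\tag{4}$$

Equation (4) is the matrix counterpart of the imbalance formula of Yoo et al. (2025), and agrees with Ziyin et al. (2024). We call the skew part of the right side of (3) the *torque*. It vanishes at width one.

We next describe the zeros of (4). Take a thin singular value decomposition $N^{1/2}M=U\Sigma V^\top$, and set
$$A_\circ=\Sigma^{1/2}V^\top,\qquad B_\circ=N^{-1/2}U\Sigma^{1/2},\qquad\gamma=\operatorname{tr}\Sigma.$$
Then $B_\circ A_\circ=M$, $A_\circ^\top A_\circ=G_\star$, and $A_\circ A_\circ^\top=B_\circ^\top NB_\circ=\Sigma$. Put $s_0=a_0/\gamma$ and $s_D=\gamma/b_D$. The following lemma is essentially the static result of Ziyin and Chuang (2025).

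**Lemma 3.3 (Noise equilibria).** *Fix a view, and let $(A_i,B_i)_{1\le i<D}$ be any matrices with $B_iA_i=M$.*

*(a) We have $a_ib_i\ge\gamma^2$, and equality implies $\widehat G_i=\widehat G_\star$.*

*(b) If the right side of (4) vanishes for all $i$, then*
$$A_i=\sqrt{s_i}\,O_iA_\circ,\qquad B_i=B_\circ O_i^\top/\sqrt{s_i},\qquad O_i^\top O_i=I_k,\tag{5}$$
*with $s_i=s_0^{1-i/D}s_D^{i/D}$.*

Every rest point of the slow flow is therefore Platonic. It remains to decide whether the flow approaches such points.

## 4 Representations Selected by SGD

### 4.1 Isotropic Label Noise

**Theorem 4.1 (Convergence to the Platonic kernel).** *Suppose $N$ is isotropic. For every depth, all widths, and every view, every slow-flow trajectory exists for $t\ge0$, and $\widehat G_i(t)\to\widehat G_\star$ for every hidden layer $i$.*

The theorem assumes neither a balanced initialization nor a bounded trajectory. It covers all tasks with scalar output.

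### 4.2 Anisotropic Label Noise

**Theorem 4.2 (Failure at every depth).** *Suppose $N$ is not isotropic, and fix $D\ge2$. For Lebesgue-almost every view:*

*(a) For all hidden widths, the slow flow has no rest point.*

*(b) If all hidden widths equal $k$, there is $\delta_0>0$ such that every trajectory satisfies*
$$\limsup_t\ \max_{1\le i<D}\|\widehat G_i(t)-\widehat G_\star\|\ge\delta_0,$$
*as $t$ tends to the end of its maximal interval of existence.*

*If $[MM^\top,N]\ne0$, then (a) also holds for the view $(I,I)$.*

Avoiding $G_\star$ does not yet exclude agreement on some other kernel. The next lemma does.

**Lemma 4.3 (Reference network).** *For $D=2$, all slow-flow trajectories exist for $t\ge0$. For every task and $\delta>0$, there is a two-layer network of width $k$ all of whose trajectories satisfy $\limsup_t\|\widehat G_1(t)-\widehat G_\star\|\le\delta$.*

Combining Theorem 4.1, Theorem 4.2(b) with $D=2$, and Lemma 4.3 with $\delta=\delta_0/2$ gives the criterion.

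**Corollary 4.4 (Sharp criterion).** *SGD is Platonic for a task if and only if its label noise is isotropic.*

### 4.3 Nearly Orthogonal Representations

One might hope that the hypothesis remains approximately true. This fails even without an output embedding. We state the result for the SGD iterates themselves.

**Theorem 4.5 (Vanishing alignment).** *For every $k\ge2$ and $\delta>0$, there are a task with $d=k+1$ and two two-layer networks of width $k$, both with $B_2=I$, with the following property. For any initializations in their respective sets $\mathcal U$, there are $t_0,c>0$ such that, for all small $\eta$, with probability at least $1-e^{-c/\sqrt\eta}$,*
$$\operatorname{CKA}(G_1,G_1')\le k^{-1/2}+\delta\quad\text{at every step }n\in[t_0/\eta^2,\ e^{c/\sqrt\eta}].$$

The entropic loss predicts alignment exactly $1$ for this pair.

**Remark 4.6.** The two views differ in the *difficulty matrix* $MG_0^{-1}M^\top$, which for $k=1$ is the dataset difficulty of Yoo et al. (2025). For the first view, the imbalance approaches a neighborhood of a multiple of $I$, so rotation barely affects it and the kernel is nearly Platonic. For the second, the difficulty matrix separates the eigenvalues of the imbalance, and the torque changes the kernel substantially.

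## 5 Conclusion

We characterized when SGD aligns the representations of deep linear networks. Isotropic label noise gives a universal kernel, every other covariance breaks universality, and alignment can be arbitrarily close to zero. The entropic loss misses this because it captures the drift of layer imbalance but omits the torque.

Our results concern small step sizes, targets of full row rank, and initializations from which gradient flow fits the target. The misalignment results use hidden width $k$. For wider networks with anisotropic noise, we prove only that rest points are generically absent; their limiting kernels remain to be determined.

## A More Related Works

**Conservation Laws.** Conservation of $C_i$ under gradient flow appears in Arora et al. (2018) and Du et al. (2018). It makes the representation found by gradient flow depend on the initialization.

**Modified Losses.** The entropic loss originates in backward error analysis (Smith et al., 2021), which describes mean iterates over short horizons. The selection of a minimizer takes order $\eta^{-2}$ steps, where that approximation need not apply. Arditi et al. (2026) study this selection when the target is the identity.

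**Representational Drift.** Pashakhanloo and Koulakov (2023) find that SGD causes rotational diffusion of hidden representations. The torque studied here is deterministic and also changes the kernel.

## B Technical Details

The symbols $\lesssim$, $\asymp$, and $\mathcal O(\cdot)$ hide positive constants. Differential inequalities for maxima and extreme eigenvalues hold almost everywhere.

### B.1 Proof of Proposition 2.2

On $\mathcal M$, the Hessian $J^*J$ has rank equal to the codimension of $\mathcal M$. We use the following known consequences (Falconer, 1983; Li et al., 2022, Sections 3–4). The set $\mathcal U$ is open, $\Phi$ is $C^2$, and $\partial\Phi\,\nabla L=0$. At $p\in\mathcal M$, $\partial\Phi$ is the orthogonal projection $\Pi$ onto $\ker J$.

**The drift.** Let $u(p)=\frac12\mathbb E\,\partial^2\Phi[g,g]$, where $g=-J^*(\epsilon x^\top)$ is the stochastic gradient at $p$. Put $h=J^*\Lambda$. The $s^2$ coefficient of $\partial\Phi\,\nabla L=0$ along $p+sh$ gives
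$$\partial^2\Phi[h,J^*K\Lambda]=-\tfrac12\Pi\,\partial^2(\nabla L)[h,h].$$
By (1), the left side has mean $u(p)$. For $v\in\ker J$, we have $\partial^3L[v,h,h]=2\langle\partial^2f[v,h],K\Lambda\rangle$. Hence $u$ is the smooth vector field (2).

**Reaching the manifold.** Take a compact neighborhood $\mathcal T\subset\mathcal U$ of the slow trajectories from $\Phi(\mathcal K)$ on $[0,T]$, small enough that $K\succeq\mu>0$ on it. There,
$$\|\nabla L\|^2\ge2\mu L,\qquad\|\theta-\Phi(\theta)\|\lesssim\sqrt L.$$
The second bound holds because $f$ is a submersion along $\mathcal M$ and $\theta-\Phi(\theta)$ vanishes on $\mathcal M$. The first bounds the remaining length of gradient flow near $\Phi(\mathcal K)$ by $\mathcal O(\sqrt L)$, so gradient flow converges uniformly on $\mathcal K$.

Fix a small $\rho>0$. Choose $T_0$ such that gradient flow at time $T_0$ is within $\rho/2$ of its limit. Over $\lceil T_0/\eta\rceil$ steps, the noise martingale has increments $\mathcal O(\eta)$, if we stop it when SGD is at distance $1$ from gradient flow. By the inequalities of Azuma and Gronwall, SGD is then within $\rho$ of $\Phi(\theta_0)$, except with probability $e^{-c/\eta}$. Restart the step count here; this shifts slow time by $\mathcal O(\eta)$. Let $n_*$ be the exit time from $\mathcal T$.

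**Staying near the manifold.** Write $L_n=L(\theta_n)$. For $n<n_*$,
$$L_{n+1}\le L_n-\eta\|\nabla L\|^2-\eta\langle\nabla L,g_n-\nabla L\rangle+\mathcal O(\eta^2).$$
For $\lambda=c_0/\eta$ with $c_0$ small, Hoeffding's lemma yields
$$\mathbb E_n e^{\lambda L_{n+1}}\le\exp\big(\lambda(1-\mu\eta)L_n+\mathcal O(\eta)\big).$$
Jensen's inequality and induction give $\log\mathbb E[e^{\lambda L_n}\mathbf 1_{n\le n_*}]\le\lambda e^{-\mu\eta n}L_0+\mathcal O(1)$. By Markov's inequality and a union bound, except with probability $e^{-c/\sqrt\eta}$,
$$L_n\le e^{-\mu\eta n}L_0+\sqrt\eta\qquad\text{for all }n\le\min(n_*,T/\eta^2).\tag{6}$$

**Moving along the manifold.** The term $\partial\Phi(\theta_n)g_n$ has conditional mean zero. It vanishes on $\mathcal M$, so it is $\mathcal O(\sqrt{L_n})$. Taylor's theorem gives
$$\Phi(\theta_{n+1})-\Phi(\theta_n)=\eta^2u(\Phi(\theta_n))+\xi_n+\eta^2e_n.$$
Here $\xi_n$ is a martingale difference of size $\mathcal O(\eta\sqrt{L_n}+\eta^2)$. The error $e_n$ is bounded and tends to zero uniformly as $L_n+\eta\to0$.

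Stop at $n_*$ or when (6) fails. The squared bounds on $\xi_n$ sum to $\mathcal O(\sqrt\eta)$, so all partial sums have norm at most $\rho$, except with probability $e^{-c/\sqrt\eta}$. Also $\sum\eta^2\|e_n\|=o(1)$. Gronwall's inequality and (6) now give $\|\theta_n-p(n\eta^2)\|\lesssim\rho+o(1)$, with a constant independent of $\rho$. For small $\rho$, this excludes an exit from $\mathcal T$ and proves the claim. ∎

### B.2 Proofs of Theorem 3.2 and Lemma 3.3

**Theorem 3.2.** For a square matrix $Z$, let $Z\cdot\theta$ have component $ZW_i$ in layer $i$, component $-W_{i+1}Z$ in layer $i+1$, and zero elsewhere. Then $J(\theta)(Z\cdot\theta)=0$ for all $\theta$. Differentiating in a direction $h$ gives
$$\partial^2f[Z\cdot\theta,h]=-J(Z\cdot h).$$
Take $v=Z\cdot p$ in (2), and write $h=J^*\Lambda$ and $h'=J^*K\Lambda$. We obtain $\langle Z\cdot p,\dot p\rangle=\mathbb E\langle Z\cdot h,h'\rangle$. Since $Z$ is arbitrary,
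$$\dot W_iW_i^\top-W_{i+1}^\top\dot W_{i+1}=\mathbb E[h_i'h_i^\top-h_{i+1}^\top h_{i+1}'].$$
Substituting the formula for $J^*$ proves (3). By (1), $X_i+X_i^\top=a_{i-1}N$ and $Y_i+Y_i^\top=b_{i+1}I$, which proves (4). ∎

**Lemma 3.3.** By Cauchy–Schwarz,
$$\gamma=\langle B_i^\top N^{1/2}UV^\top,A_i\rangle\le\sqrt{a_ib_i}.$$
At equality, $A_i=sB_i^\top N^{1/2}UV^\top$ for some $s>0$. Then $G_i=sM^\top N^{1/2}UV^\top=sG_\star$, proving (a).

For (b), multiply $a_{i-1}B_i^\top NB_i=b_{i+1}A_iA_i^\top$ by $A_i^\top$ on the left and $A_i$ on the right. This gives $a_{i-1}G_\star^2=b_{i+1}G_i^2$, so $G_i=s_iG_\star$ for some $s_i>0$, and $A_i$ has the form (5). The same equation shows that $B_i^\top$ and $A_i$ have equal ranges. Together with $B_iA_i=M$, this determines $B_i$. Taking traces shows that $a_{i-1}b_i=\gamma^2s_{i-1}/s_i$ does not depend on $i$, so $(s_i)$ is geometric. ∎

### B.3 Proof of Theorem 4.1

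Let $N=\sigma^2I$ and define
$$F=\sum_{i=1}^DF_i,\qquad F_i=a_{i-1}b_i.$$
Then $F=\sigma^2\operatorname{tr}K$ and $\Gamma=\sigma^2K^{-1}/2$. Equation (2) becomes
$$\langle v,\dot p\rangle=-\tfrac{\sigma^2}2\operatorname{tr}((\partial_vJ)J^*)=-\tfrac14\partial_vF.$$
Thus $\dot F=-4\|\dot p\|^2$. It follows that $\int\|\dot p\|^2dt<\infty$ and $\|p(t)\|^2\lesssim1+t$. Since $\mathcal M$ is closed, the trajectory exists for all time.

**The representations are bounded.** We have $a_{i-1}b_i\le F(p(0))$ and $a_ib_i\ge\gamma^2$, while $a_0$ and $b_D$ are constants. Induction from $a_0$ bounds every $b_i$ above and every $a_i$ below. Induction from $b_D$ gives the opposite bounds. Hence all hidden-layer matrices $A_i,B_i$ are bounded.

**The imbalance drift vanishes along a sequence.** Since $\|\dot C_i\|\le2\|p\|\|\dot p\|$,
$$\int_0^\infty\frac{\sum_i\|\dot C_i\|^2}{1+t}\,dt<\infty.$$
So all $\dot C_i$ tend to zero along some sequence $t_j\to\infty$. Pass to a subsequence on which all $A_i,B_i$ converge. By (4), Lemma 3.3(b) applies to their limits. As $F$ is monotone, we conclude that
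$$F(p(t))\to D\gamma^2(s_0/s_D)^{1/D}=D\big(a_0b_D\gamma^{2D-2}\big)^{1/D}.$$

**The kernels converge.** The AM–GM inequality gives
$$F\ge D\Big(a_0b_D\prod_{i=1}^{D-1}a_ib_i\Big)^{1/D}.$$
Each factor $a_ib_i$ is at least $\gamma^2$, so each tends to $\gamma^2$. By Lemma 3.3(a), every limit point of $(A_i,B_i)$ has $\widehat G_i=\widehat G_\star$. ∎

### B.4 Proof of Theorem 4.2

At a noise equilibrium (5), the hidden layers have $G_i=s_iG_\star$ and $R_i=R_\circ/s_i$, where $R_\circ=B_\circ B_\circ^\top$. Hence $X_i$ and $Y_i$ depend only on $(G_0,R_D)$, and do so analytically. The torque at layer $i$ is $O_iT_iO_i^\top$, where
$$T_i=\operatorname{Skew}\big(s_i^{-1}B_\circ^\top X_iB_\circ-s_iA_\circ Y_iA_\circ^\top\big).$$
Pairs of positive definite matrices form a connected set, and $(A_0,B_D)\mapsto(G_0,R_D)$ is a submersion. An analytic function of $(G_0,R_D)$ that is nonzero somewhere is therefore nonzero for almost every view.

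**Step 1: The total torque is generically nonzero.** Take $G_0=I$ and work in an eigenbasis of $G_\star$. Then $K$ acts on column $j$ by
$$K_j=\kappa_jR_\circ+\kappa_j'R_D,\qquad\kappa_j=\sum_{i=1}^{D-1}\frac{(G_{i-1})_{jj}}{s_i}>0,\qquad\kappa_j'=(G_{D-1})_{jj}\ge0.$$
Some $\kappa_j'$ is positive. The columns of $\Lambda$ are independent, with covariances satisfying $K_j\Gamma_j+\Gamma_jK_j=N$. Thus $Y_i$ is diagonal and $X_i=\sum_j(G_{i-1})_{jj}K_j\Gamma_j$. Consequently,
$$\sum_iT_i=\tfrac12B_\circ^\top\Big(\sum_j\kappa_j[K_j,\Gamma_j]\Big)B_\circ.\tag{7}$$
In an eigenbasis of $K_j$ with eigenvalues $\lambda_a$, we have $[K_j,\Gamma_j]_{ab}=[K_j,N]_{ab}/(\lambda_a+\lambda_b)$. So $[K_j,\Gamma_j]$ vanishes if $[K_j,N]$ does, and otherwise has positive inner product with it.

If $[R_\circ,N]\ne0$, choose $R_D=I$. Otherwise choose $R_D\succ0$ not commuting with $N$, which is possible because $N$ is not isotropic. In both cases the matrices $[K_j,N]$ are nonnegative multiples of one nonzero matrix, and are not all zero. Pairing the middle sum in (7) with that matrix gives a positive number. Since $B_\circ$ is invertible, $\sum_iT_i\ne0$.

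A rest point must be a noise equilibrium with every $T_i=0$, so (a) follows. The last assertion of the theorem follows as well: since $R_\circ NR_\circ=MM^\top$, the condition $[MM^\top,N]\ne0$ implies $[R_\circ,N]\ne0$.

From now on, all hidden widths equal $k$.

**Step 2: The outer imbalances generically have simple spectrum.** At any point of the form (5),
$$W_1=\sqrt{s_1}\,O_1A_\circ A_0^{-1},\qquad W_i=\sqrt{\tfrac{s_i}{s_{i-1}}}\,O_iO_{i-1}^\top,\qquad W_D=\frac{B_D^{-1}B_\circ O_{D-1}^\top}{\sqrt{s_{D-1}}},\tag{8}$$
where $1<i<D$. Consider the noise equilibrium with all $O_i=I$.

For $D\ge3$, up to nonzero factors and multiples of $I$, the matrices $C_1$ and $C_{D-1}$ are $A_\circ G_0^{-1}A_\circ^\top$ and $B_\circ^\top R_D^{-1}B_\circ$. These can be any positive definite matrices.

For $D=2$, the matrix $C_1$ is proportional to
$$\operatorname{tr}(G_0)A_\circ G_0^{-1}A_\circ^\top-b_2B_\circ^\top R_2^{-1}B_\circ.$$
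As $G_0$ varies, the first term ranges over a semialgebraic set meeting every ray of the positive definite cone. This set has codimension at most one, whereas symmetric matrices with a repeated eigenvalue have codimension two.

In either case, the discriminants of $C_1$ and $C_{D-1}$ are not identically zero. Fix a view for which both discriminants and $\sum_iT_i$ are nonzero.

**Step 3: Nearly Platonic trajectories are bounded.** Let
$$\mathcal P_\delta=\{p\in\mathcal M:\max_i\|\widehat G_i-\widehat G_\star\|\le\delta\}.$$
Write $w_i=\|W_i\|^2$ and $F_i=a_{i-1}b_i$. Taking traces in (4) gives
$$\dot w_i-\dot w_j=F_i-F_j.\tag{9}$$
For a fixed small $\delta$, all eigenvalues of $A_iA_i^\top$ are comparable to $a_i$ on $\mathcal P_\delta$. The relations $A_i=W_iA_{i-1}$ and $B_iA_i=M$ then give $w_i\asymp a_i/a_{i-1}$ and $b_i\asymp1/a_i$. Since $a_0$ and $a_D$ are constant, $F_i\asymp1/w_i$ and $\prod_iw_i\asymp1$.

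In particular, $\min_iw_i\lesssim1$. By (9), $\max_iw_i-\min_iw_i$ decreases at a fixed positive rate whenever it exceeds a constant. Thus any trajectory that eventually stays in $\mathcal P_\delta$ exists for all time and eventually stays in one fixed compact set.

**Step 4: No bounded trajectory lies in $\mathcal P_0$.** If (b) fails, then for each $j$ some trajectory eventually stays in $\mathcal P_{1/j}$. Step 3 and continuous dependence on initial conditions produce a bounded forward trajectory in $\mathcal P_0$.

On this trajectory, (5) and (8) hold with time-dependent $s_i>0$ and orthogonal $O_i$. Both $w_iF_i$ and $\prod_iw_i$ are constant. By (9), $\dot w_i-F_i$ does not depend on $i$. Multiply it by $\dot w_i/w_i$ and sum, using $\sum_i\dot w_i/w_i=0$, to get
$$\frac d{dt}\sum_iF_i=-\sum_iF_i\frac{\dot w_i}{w_i}=-\sum_i\frac{\dot w_i^2}{w_i}.$$
By LaSalle's principle, we may pass to a trajectory in $\mathcal P_0$ with constant $w_i$. On it the $s_i$ are constant and, by (9), the $F_i$ are equal. Equation (4) becomes $\dot C_i=\gamma^{-1}(F_i-F_{i+1})O_i\Sigma O_i^\top=0$, so the trajectory consists of noise equilibria.

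The flow commutes with orthogonal changes of hidden coordinates, so assume $O_i(0)=I$. With the skew matrices $\Omega_i=\dot O_i(0)$, we have $0=\dot C_i(0)=[\Omega_i,C_i(0)]$. Step 2 forces $\Omega_1=\Omega_{D-1}=0$, hence $\dot W_1(0)=0$ and $\dot W_D(0)=0$.

The middle weights are multiples of $I$ at time zero. The left sides of (3) therefore telescope to zero when summed over $i$. This gives $\sum_iT_i=0$, contradicting the choice of view. ∎

### B.5 Proof of Lemma 4.3

For $D=2$, the product $W_2W_1$ is constant on $\mathcal M$, and
$$\|W_1W_1^\top\|^2+\|W_2^\top W_2\|^2=\|C_1\|^2+2\|W_2W_1\|^2.\tag{10}$$
By (4), $\|\dot C_1\|\lesssim1+\|C_1\|$. This rules out blow-up in finite time.

Let $\Pi_M$ project onto the row space of $M$. Choose $B_2=N^{-1/2}$ and $A_0=\Pi_M+\sqrt\tau(I-\Pi_M)$, with $\tau>0$ small. At width $k$ we have $A_1=B_1^{-1}M$, so $W_1=A_1$ and $W_2W_1=N^{1/2}M$. Equation (4) reads
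$$\dot C_1=-kC_1+(d-k)\tau\,W_2^\top W_2.$$
With (10), this gives $\limsup\|C_1\|=\mathcal O(\tau)$ and $\limsup\|A_1\|=\mathcal O(1)$, with constants independent of the trajectory. Finally, $A_1^\top C_1A_1=G_1^2-G_\star^2$. The claim follows from continuity of the matrix square root. ∎

### B.6 Proof of Theorem 4.5

**Construction.** Let $S=(1-\vartheta)\mathbf 1\mathbf 1^\top+\vartheta I_k$ with $0<\vartheta<1$. This matrix has unit diagonal, and
$$\operatorname{CKA}(S^{1/2},I)=\operatorname{tr}(S^{1/2})/k\le k^{-1/2}+\sqrt\vartheta.\tag{11}$$
Fix $\sqrt\vartheta<\delta/2$. For $0<\zeta<1$, let $H=\operatorname{diag}(\zeta,\zeta^2,\dots,\zeta^k)$ and set
$$M=[\,H\ \ 0\,],\qquad N=H^{-1}SH^{-1},\qquad A_0=P^{1/2}\oplus\sqrt\tau,\qquad B_2=I.$$
For instance, $x$ and $N^{-1/2}\epsilon$ can be independent uniform sign vectors. The two networks use different matrices $P\succ0$. We choose these first, then take $\zeta$ small, and finally take $\tau$ large.

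Put $Q=P^{-1}$, $\nu=\operatorname{tr}N$, and $s=\sqrt{\tau/\nu}$. Points of $\mathcal M$ correspond to invertible matrices $\alpha\in\mathbb R^{k\times k}$ through
$$A_1=[\,\sqrt s\,\alpha\ \ 0\,],\qquad W_2=H\alpha^{-1}/\sqrt s.$$
The kernel is $G_1=sG\oplus0$ with $G=\alpha^\top\alpha$. In this proof, dots denote derivatives with respect to the rescaled time $\nu t/2$.

**Step 1: The imbalance confines every trajectory.** For $\bar C=C_1/s$, the definition and (4) give
$$\bar C=\alpha Q\alpha^\top-s^{-2}\alpha^{-\top}H^2\alpha^{-1},\qquad\dot{\bar C}=2\Big(\frac{a_0}\tau\alpha^{-\top}S\alpha^{-1}-\alpha\alpha^\top\Big).$$
Let $\lambda_Q$ and $\lambda_S$ be the smallest eigenvalues of $Q$ and $S$. Take $\tau$ so large that $1\le a_0/\tau\le2$ and $s^{-2}\le\lambda_Q\lambda_S/4$. Set $\lambda_0=\lambda_Q\sqrt{\lambda_S}/4$.

Suppose a unit vector $v$ has $v^\top\bar Cv\le\lambda_0$. Put $u_1=\|\alpha^\top v\|^2$ and $u_2=\|\alpha^{-1}v\|^2$, so that $u_1u_2\ge1$. If $u_1\ge\lambda_Su_2/2$, then
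$$v^\top\bar Cv\ge\lambda_Qu_1-s^{-2}u_2\ge\tfrac12\lambda_Qu_1\ge\tfrac12\lambda_Q\sqrt{\lambda_S/2}>\lambda_0,$$
a contradiction. Hence $u_1<\lambda_Su_2/2$, and $v^\top\dot{\bar C}v\ge\lambda_Su_2\ge\sqrt{2\lambda_S}$.

It follows that $\bar C\succeq\lambda_0I$ after a finite time. Since $\alpha Q\alpha^\top\succeq\bar C$, this bounds $\alpha^{-1}$. Then $\operatorname{tr}\dot{\bar C}\le\mathcal O(1)-2\|\alpha\|^2$ and $\operatorname{tr}\bar C\lesssim\|\alpha\|^2$, which eventually bounds $\operatorname{tr}\bar C$ and thus $\alpha$.

So $G$ enters and remains in a compact set $\mathcal C$ of positive definite matrices. This set depends only on $S$ and $P$, and not on $\zeta$ or $\tau$. The entry time is uniform over compact sets of initial points.

**Step 2: A limiting equation.** Let $R=HG^{-1}H$. The operator $K$ acts on the last column by $\tau R/s$, and on the first $k$ columns by
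$$K'\Lambda'=s\,(\Lambda'G+s^{-2}R\Lambda'P).$$
The covariance $\Gamma$ splits in the same way. The last column contributes $\tau R\Xi$ to $X_1$, where $R\Xi+\Xi R=N$.

On the other block, $K'\Gamma'$ is continuous in $K'$ and unchanged when $K'$ is rescaled. As $\tau\to\infty$, the operator $K'/s$ tends to right multiplication by $G$, which commutes with $\mathcal N$. Hence $K'\Gamma'\to\mathcal N/2$. Therefore $X_1=\tau R\Xi+\mathcal O(1)$, and the leading $k\times k$ block of $Y_1$ tends to $\nu I/2$. For fixed $\zeta$, these estimates are uniform on $\mathcal C$.

Define $\Psi=2HR\Xi HG^{-1}$. Dividing (3) by $s\nu/2$ gives
$$\dot\alpha Q\alpha^\top+s^{-2}\alpha^{-\top}H^2\alpha^{-1}\dot\alpha\alpha^{-1}=\alpha^{-\top}\Psi\alpha^\top-\alpha\alpha^\top+o(1).$$
Solving for $\dot\alpha$ yields $\alpha^\top\dot\alpha=(\Psi-G)P+o(1)$.

The equation for $\Xi$ and the symmetry of $H^{-1}\Psi H=2R\Xi R$ give
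$$\Psi G+G\Psi^\top=2S,\qquad\Psi_{ba}=\zeta^{2(b-a)}\Psi_{ab}\quad(b>a).$$
This is a square linear system for the upper triangle of $\Psi$, and it is nonsingular at $\zeta=0$. Indeed, write $G=ZZ^\top$ with $Z$ upper triangular. For a solution of the homogeneous system, $Z^{-1}\Psi Z$ is both upper triangular and skew, hence zero.

Taking $\zeta$ small and then $\tau$ large, we conclude that $G$ satisfies
$$\dot G=(\Psi-G)P+P(\Psi-G)^\top,\qquad\Psi\text{ upper triangular},\quad\Psi G+G\Psi^\top=2S,\tag{12}$$
up to an arbitrarily small error in $\dot G$, uniformly on $\mathcal C$.

Call a solution of (12) *entire* if it is defined on $\mathbb R$ and stays in some compact set of positive definite matrices. We will use the following observation, proved by running time backwards. A bounded, locally Lipschitz function on $\mathbb R$ cannot exceed a level above which it decreases at a fixed positive rate.

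**Step 3: The first view.** Take $P=S^{1/2}$. Let $\lambda$ be an extreme eigenvalue of $P^{-1}G$, with $Gz=\lambda Pz$ and $z^\top Pz=1$. Then
$$\dot\lambda=2z^\top(\Psi-G)Pz=\frac2\lambda z^\top\Psi Gz-2\lambda z^\top P^2z=2\Big(\frac1\lambda-\lambda\Big)z^\top Sz.$$
The factor $z^\top Sz$ is bounded below by a positive constant. Along an entire solution, both extreme eigenvalues must therefore equal $1$. The only entire solution is $G\equiv S^{1/2}$.

**Step 4: The second view.** We claim that for every $S\succ0$ with unit diagonal and every $\varepsilon\in(0,1)$, some diagonal $P\succ0$ makes all entire solutions satisfy $\|G-I\|\le\varepsilon$.

We use induction on $k$. For $k=1$, the equation is $\dot G=2P(1/G-G)$, so $G\equiv1$. For $k>1$, write
$$G=\begin{pmatrix}g&q^\top\\q&\tilde G\end{pmatrix},\quad\Psi=\begin{pmatrix}\psi&z^\top\\0&\tilde\Psi\end{pmatrix},\quad S=\begin{pmatrix}1&r^\top\\r&\tilde S\end{pmatrix},\quad P=\rho\oplus\tilde P.$$
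The lower right blocks satisfy (12) on their own. Choose $\tilde P$ so that $\|\tilde G-I\|\le\varepsilon/2$. Then $\tilde G^{-1}$ and $\tilde\Psi$ are bounded independently of $\rho$ and of the solution. The remaining blocks give
$$\dot g=2\rho(\psi-g),\qquad\dot q=-\rho q+\tilde P(z-q),\qquad z=\tilde G^{-1}(2r-\psi q-\tilde\Psi q).$$
Let $w=(1,-\tilde G^{-1}q)$. We have $Gw=(g-q^\top\tilde G^{-1}q)e_1$ and $w^\top\Psi Gw=w^\top Sw$. Therefore
$$\psi=\frac{w^\top Sw}{g-q^\top\tilde G^{-1}q}>0,\tag{13}$$
where the denominator is a positive Schur complement.

Since $\psi>0$, we have $q^\top z\lesssim\|q\|+\|q\|^2$. The function $\phi=q^\top\tilde P^{-1}q$ thus satisfies
$$\tfrac12\dot\phi=-\rho\phi+q^\top z-\|q\|^2\le-(\rho-c_1)\phi+c_1\sqrt\phi,$$
with $c_1$ independent of $\rho$ and of the solution. For large $\rho$, every entire solution has $\|q\|=\mathcal O(1/\rho)$.

The numerator in (13) is now $1+\mathcal O(1/\rho)$. The denominator lies in $(0,g]$ and equals $g-\mathcal O(\rho^{-2})$. For large $\rho$, it follows that $\psi\ge1$ when $g\le1-\varepsilon/4$, and $\psi\le1$ when $g\ge1+\varepsilon/4$. The equation for $\dot g$ forces $|g-1|\le\varepsilon/4$. Increasing $\rho$ until $\sqrt2\|q\|\le\varepsilon/4$ completes the induction.

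**Step 5: Returning to the slow flow.** Let $G_\infty$ be $S^{1/2}$ for the first view and $I$ for the second. There are $T_1,\varepsilon_1>0$ with the following property: any curve in $\mathcal C$ satisfying (12) up to error $\varepsilon_1$ on $[-T_1,T_1]$ has $\|G(0)-G_\infty\|\le2\varepsilon$. Otherwise, the Arzelà–Ascoli theorem would produce an entire solution contradicting Step 3 or Step 4.

Choose $\zeta$ and $\tau$ so that Steps 1 and 2 give error at most $\varepsilon_1$ for both views. Every slow trajectory then enters and remains in
$$\mathcal K_1=\{p\in\mathcal M:\|G-G_\infty\|\le2\varepsilon\},$$
uniformly over compact sets of initial points. For small $\varepsilon$, the set $\mathcal K_1$ is compact.

**Step 6: Returning to SGD.** Let $\mathcal K_2\subset\mathcal U$ be a compact neighborhood of $\mathcal K_1$ in parameter space. By (11), if $\varepsilon$ and these neighborhoods are small enough, the alignment is at most $k^{-1/2}+\delta$ whenever each network lies in its own $\mathcal K_2$.

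Choose $t_0$ so that all slow trajectories from $\Phi(\mathcal K_2\cup\{\theta_0\})$ lie in $\mathcal K_1$ after the unscaled time $t_0$. Let $n_1=\lceil t_0/\eta^2\rceil$. By Proposition 2.2, SGD started anywhere in $\mathcal K_2\cup\{\theta_0\}$ lies in $\mathcal K_2$ throughout steps $n_1,\dots,2n_1$, except with probability $e^{-c'/\sqrt\eta}$.

Apply this at steps $0,n_1,2n_1,\dots$ using the Markov property. A union bound over both networks and at most $e^{c/\sqrt\eta}$ blocks, with $c=c'/3$, proves the theorem. ∎
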